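\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\scalpr}[1]{\left\langle{#1}\right\rangle}

\title{Locally Sparse Reconstruction from\\ Finitely Many Projection Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic images which consist, in every point, of a few elements of a
continuous and arbitrarily coherent dictionary, such as the kinetic curves of
positron emission tomography (PET). For such locally sparse images, Heins,
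Moeller and Burger obtained exact recovery by convex optimization when the
forward operator is injective.

We prove exact recovery for the Radon transform with finitely many angles, which
may be confined to an arbitrarily narrow range. If the dictionary parameters are
generic smooth functions of the position, then every sufficiently dense finite
set of angles determines the coefficients among all nonnegative measures. The
amplitudes are arbitrary, and the tomographic part of the inversion is H\"older
stable.

Genericity is an explicit condition, whose main part excludes conics from the
level sets. Examples show that this part cannot be dropped and that the number
of angles has to depend on the parameter maps.
\end{abstract}

\section{Introduction}

Many imaging techniques record a time curve or a spectrum in addition to the
spatial variables. Often a dictionary of possible curves is known, and only a
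few of its elements are active in each pixel. Heins, Moeller and Burger
\cite{HMB} call this prior \emph{local sparsity}. They consider the equation
$AUB^T=W$ with a spatial operator $A$, a dictionary $B$ and a coefficient matrix
$U$ with sparse rows, and they minimize
$\alpha\norm{U}_{1,\infty}+\beta\norm{U}_{1,1}$ over its nonnegative solutions.

One hopes that such a prior can make up for missing spatial data. However, the
recovery theorem in \cite[Section 3]{HMB} requires $A$ to be injective. For a
non-injective operator that section gives a negative result, and the Radon
operator, which motivates the model, is left for future work. In this paper we
treat the Radon operator with finitely many angles. Its null space is infinite
dimensional \cite{SSW}.

We work in the continuum, so that no statement depends on a pixel size. The
dictionary is a family of curves $b(\tau,\cdot)$ with a parameter $\tau$ in an
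interval $\Theta$, and the image has the form
\begin{equation}
 Z(x,t)=\sum_{l=1}^s c_l(x)\,b(\theta_l(x),t),\qquad x\in\Omega\subset\R^2 .
 \label{eq:image}
\end{equation}
Both the amplitudes $c_l\ge0$ and the parameter maps $\theta_l$ are unknown.
Typical instances are the following:
\begin{itemize}
\item \emph{Dynamic PET and SPECT}, where $b(\tau,\cdot)$ is the arterial input
curve convolved with $e^{-\tau t}$ and the $\theta_l$ are the rates of the tissue
compartments.
\item \emph{Lifetime and activation time models}, where $b(\tau,\cdot)$ is a
decaying exponential or a step function.
\item \emph{Histogram tomography} \cite{Lio}, where one measures the distribution
of the values of a function $\theta$ along each ray.
\end{itemize}
The coefficient matrix becomes the measure
$\hat u=\sum_l c_l(x)\,dx\,\delta_{\theta_l(x)}(d\tau)$, which leads to the
following notion.

\begin{defi}[Local $s$-Sparsity]~\\
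A finite measure on $\Omega\times\Theta$ is \emph{locally $s$-sparse} with
parameter maps $\theta_1<\dots<\theta_s$ if it is carried by the graphs of these
functions.
\end{defi}

\subsection{Contributions}

Finitely many projections determine a finite sum of point masses \cite{Ren,Hep},
and convex programs can find it \cite{DDP,HSW}. Images with few wavelet
coefficients can be recovered from a number of random angles proportional to the
sparsity, up to logarithms \cite{AFST}. These results concern signals with
finitely many parameters, whereas \eqref{eq:image} contains $2s$ unknown
functions of two variables. Among results for infinite dimensional classes,
Gardner and McMullen \cite{GM} distinguish convex bodies from each other by four
projections. Jaming and Kellay \cite{JK} determine a density on certain curves
from two projections, the curve being known in advance. Lionheart
\cite[Section 2]{Lio} asks for subsets of lines on which histograms determine a
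function without the instability of limited data tomography.

Our main result is Theorem \ref{th:recovery}. For generic smooth parameter maps
and any arc of directions, every sufficiently dense finite subset of the arc has
the following property: \emph{the locally sparse measure $\hat u$ is the only
nonnegative measure with its data}. Hence the nonnegative model of \cite{HMB}
recovers it for all $\alpha$ and $\beta$. The angles do not depend on the
amplitudes, and no sparsity or smoothness is assumed of the competing solutions.
We also obtain a H\"older estimate, which answers Lionheart's question for
generic smooth functions. In contrast to \cite{HMB} we use the whole time curve,
though an arbitrarily short time interval suffices for exponential dictionaries.

The proof constructs dual certificates which are sums of ridge functions, as in
the theory of sets of uniqueness \cite{FLRS,Kem}. Here they have to match values
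\emph{and} gradients on every level curve, with one set of directions for all
levels, including those where the curve develops a node or shrinks to a point. We
use the maps between the endpoints of parallel chords, which go back to John
\cite{John} and are also the tool of \cite{JK}. The treatment of saddle points
borrows the contraction on flat functions from Sternberg's linearization theory
\cite{Ste}. The treatment of extrema uses defect measures in the sense of
\cite{Ger,Tar} in an elementary form.

\subsection{Organization of this Work}

Section \ref{sec:basic} formulates the problem and states a source condition.
From this we derive exact recovery in Section \ref{sec:recovery}. The source
condition is proved in Section \ref{sec:construction}, except for one estimate,
whose proof is given in Appendix \ref{sec:appendix}. Section \ref{sec:pet}
applies the results to dynamic PET.

\section{Basic Properties and Formulations}
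\label{sec:basic}

In this section we introduce the variational model and the class of parameter
maps, and we state the approximation theorem on which everything else rests.

\subsection{Problem Formulations}

Let $\Omega\subset\R^2$ be a compact set of positive area and let $\Theta$ be a
compact interval. We denote by $G$ the cone of finite nonnegative Borel measures
on $\Omega\times\Theta$. For a signed measure $u$, let $\norm{u}_{1,1}$ be the
mass of $|u|$. Let $\norm{u}_{1,\infty}$ be the $L^\infty$-norm of the density of
the first marginal of $|u|$, or $\infty$ if there is no density.

For a unit vector $\omega$ we write $\pi_\omega(x)=x\cdot\omega$, and
$A_\omega u$ is the image of $u$ under $(x,\tau)\mapsto(\pi_\omega x,\tau)$. The
dictionary $b:\Theta\times[0,T]\to\R$ is a bounded Borel function. The projection
of the image at time $t$ is the measure
\[
 W_\omega(t)=\int_\Theta b(\tau,t)\,(A_\omega u)(\cdot,d\tau)
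\]
on $\R$. For a finite set $S$ of directions we collect these in
$\mathcal A_Su=(W_\omega(t))_{\omega\in S,\,t\in[0,T]}$. The continuous version
of the constrained model in \cite{HMB} is
\begin{equation}
 \min_{u\in G}\ \alpha\norm{u}_{1,\infty}+\beta\norm{u}_{1,1}
 \quad\text{s.t.}\quad \mathcal A_Su=\mathcal A_S\hat u ,
 \label{eq:model}
\end{equation}
with $\alpha,\beta\ge0$ and $0\cdot\infty=0$.

We call the dictionary \emph{independent} if $\nu=0$ is the only signed measure
on $\Theta$ with $\int b(\tau,t)\,\nu(d\tau)=0$ for all $t$. This puts no bound
on the coherence. Integrating $W_\omega(t)$ against continuous functions on $\R$
shows that for an independent dictionary
\begin{equation}
 \mathcal A_Su=0\quad\Longleftrightarrow\quad A_\omega u=0\ \text{ for all }\omega\in S .
 \label{eq:unmix}
\end{equation}

Throughout, $I$ is a nonempty open arc of unit vectors. Without loss of
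generality it is shorter than a half circle. A finite set $S\subset I$ is
\emph{$\delta$-dense} if it meets every subarc of $I$ of length $\delta$.

\subsection{Admissible Parameter Maps}

By a conic we mean the zero set of a nonzero polynomial of degree at most two. In
particular, lines are conics.

\begin{defi}[Admissibility]~\\
A $C^\infty$-function $\theta$ on an open neighbourhood of $\Omega$ is
\emph{admissible} if
\begin{itemize}
\item[(A1)] its critical points are nondegenerate,
\item[(A2)] none of its level sets contains an arc of a conic,
\item[(A3)] at each local extremum, the cubic form in its Taylor expansion is not
divisible by the quadratic form.
\end{itemize}
\end{defi}

\begin{prop}[Genericity]\label{th:generic}~\\
For every smooth $\theta$, the function $\theta+P$ is admissible for almost every
polynomial $P$ of degree at most $7$.
\end{prop}
\begin{proof}
Each violation forces the $7$-jet at some point into a fixed semialgebraic set of
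codimension at least three. A degenerate critical point imposes $2+1$ conditions,
and a violation of (A3) imposes $2+2$. Near a regular point the level curve is a
graph over a coordinate axis, and the derivatives of orders $1,\dots,7$ of this
graph depend submersively on the jet. The nonsingular conics and the lines through
the point depend on at most four parameters, which leaves three conditions.

For fixed $x$, the map from $P$ to the $7$-jet of $\theta+P$ at $x$ is an affine
isomorphism. Hence the offending pairs $(x,P)$ lie in finitely many submanifolds
of codimension at least three. Since $x$ has two coordinates, their projection to
the space of polynomials is a null set.
\end{proof}

\subsection{Source Conditions}

Let $D$ be a closed disc containing $\Omega$ in its interior. We write
$\norm{\cdot}_r$ for the $C^r$-norm, i.e.\ the maximum of the sup-norms of the
derivatives of order at most $r$. Functions of $x$ are considered on $D$.

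The adjoint of $A_\omega$ produces functions of $\pi_\omega x$ and $\tau$. For
fixed $\tau$ a source element is therefore a \emph{ridge sum}
$\phi=\sum_{\omega\in S}f_\omega\circ\pi_\omega$. We let $\norm{\phi}_{S,r}$ be
the infimum of $\sum_\omega\norm{f_\omega}_r$ over all such representations. The
gradients of ridge sums are the \emph{ridge fields}
$\sum_{\omega\in S}(f_\omega\circ\pi_\omega)\,\omega$. In both cases we call the
$f_\omega$ profiles. By the Vandermonde determinant, every polynomial of degree
at most $n$ is a ridge sum with polynomial profiles in any $n+1$ directions from
$I$, cf.\ \cite{LS}.

\begin{thm}[Touching Ridge Sums]\label{th:source}~\\
Let $\theta_1<\dots<\theta_s$ be admissible and put
$F_\tau=\prod_{l=1}^s(\theta_l-\tau)$. There exist $\delta>0$, $R\in\mathbb N$,
$C>0$ and a finite set $\Theta_0$ with the following property. For every
$\delta$-dense $S\subset I$, every $\tau\in\Theta\setminus\Theta_0$ and every $g$
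with $\norm{g}_R\le1$, there is a ridge sum $\phi$ with $\norm{\phi}_{S,1}\le C$
and
\[
 g\ \le\ \phi\ \le\ g+CF_\tau^2\qquad\text{on }\Omega .
\]
\end{thm}

The proof occupies Section \ref{sec:construction}.

\section{Exact Recovery of Locally Sparse Solutions}
\label{sec:recovery}

We first deduce recovery and stability from Theorem \ref{th:source}, and then
discuss the limits of the result.

\subsection{Recovery and Stability}

For a signed measure $\nu$ we put
$\norm{\nu}_{r}^*=\sup\{\int g\,d\nu:\norm{g}_r\le1\}$. For $r=1$ this is the
bounded Lipschitz norm, up to a constant factor.

\begin{thm}[Recovery from Finitely Many Angles]\label{th:recovery}~\\
Let $\theta_1<\dots<\theta_s$ be admissible and let $I$ be any arc. There exist
$\delta>0$, $R$ and $C$ such that the following holds for every $\delta$-dense
$S\subset I$ and every $\hat u\in G$ which is locally $s$-sparse with these
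parameter maps.
\begin{enumerate}
\item Every $u\in G$ satisfies
\begin{equation}
 \norm{u-\hat u}_R^*\le C\Big(\sqrt{d\,\norm{\hat u}_{1,1}}+d\Big),
 \qquad d=\sum_{\omega\in S}\norm{A_\omega u-A_\omega\hat u}_1^* .
 \label{eq:stability}
\end{equation}
\item If the dictionary is independent, then $\hat u$ is the only $u\in G$ with
$\mathcal A_Su=\mathcal A_S\hat u$. In particular it is the unique solution of
\eqref{eq:model} for all $\alpha,\beta\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $g$ be a function on $D\times\Theta$ with $\norm{g}_R\le1$, and let
$0<\eta\le1$. Choose a smooth partition of unity $\chi_i$ on $\Theta$ whose
supports have length at most $\eta$, with $\sum_i|\chi_i'|\le C/\eta$. Pick
$\tau_i\notin\Theta_0$ in the support of $\chi_i$. Let $\phi_i$ be the ridge sum
which Theorem \ref{th:source} provides for $\tau_i$ and $g(\cdot,\tau_i)$, and set
\[
 \phi(x,\tau)=\eta+\sum_i\chi_i(\tau)\phi_i(x).
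\]
Then $g\le\phi$ on $\Omega\times\Theta$. If $\tau=\theta_l(x)$ and
$\chi_i(\tau)\ne0$, then $|F_{\tau_i}(x)|\le C\eta$. Thus $\phi\le g+C\eta$ on
the graphs. Moreover $\phi=\sum_\omega f_\omega(\pi_\omega x,\tau)$ with
$\norm{f_\omega}_1\le C/\eta$. Since $u$ and $\hat u$ are nonnegative,
\[
 \int g\,d(u-\hat u)\le\int\phi\,d(u-\hat u)+C\eta\norm{\hat u}_{1,1}
 \le C\Big(\frac d\eta+\eta\norm{\hat u}_{1,1}\Big).
\]
Optimizing in $\eta$ gives \eqref{eq:stability}. The second assertion follows
from \eqref{eq:unmix} and the case $d=0$.
\end{proof}

The norms in \eqref{eq:model} can take over the role of the sign constraint.

\begin{cor}[Signed Coefficients]~\\
In the situation of Theorem \ref{th:recovery}.2, the measure $\hat u$ is the
unique minimizer of $\norm{u}_{1,1}$ among all signed solutions of
$\mathcal A_Su=\mathcal A_S\hat u$. If its first marginal has constant density on
$\Omega$, it is also the unique minimizer of $\norm{u}_{1,\infty}$.
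\end{cor}
\begin{proof}
By \eqref{eq:unmix} every solution satisfies
$|\Omega|\norm{u}_{1,\infty}\ge\norm{u}_{1,1}\ge u(\Omega\times\Theta)
=\norm{\hat u}_{1,1}$. The second inequality is strict unless $u\in G$.
\end{proof}

The same angles also serve for arbitrarily fine discretizations.

\begin{cor}[Discretized and Noisy Reconstructions]~\\
In the situation of Theorem \ref{th:recovery}.2, let $b$ be continuous. Suppose
that the data $W_\omega(t)$ of a sequence $u_n\in G$ converge weakly to those of
$\hat u$, for all $\omega\in S$ and all $t$ in a dense subset of $[0,T]$. Then
$u_n$ converges weakly to $\hat u$.
\end{cor}
\begin{proof}
By independence, the functions $b(\cdot,t)$ with $t$ in the dense subset span a
dense subspace of $C(\Theta)$. Some finite combination of them is therefore
strictly positive, which bounds the masses of the $u_n$. Every weak accumulation
point lies in $G$ and has the data of $\hat u$.
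\end{proof}

\subsection{Cases without Exact Recovery}

\begin{prop}[Failure of Recovery]\label{th:failure}~\\
Let $\Omega=\{1\le|x|\le2\}$, let $\varphi$ be the polar angle, and let $S_n$
consist of the directions with angles $k\pi/n$, $k\in\mathbb Z$.
\begin{enumerate}
\item The map $\theta=|x|$ satisfies (A1) and (A3). For every $n$, the amplitudes
$1\pm\frac12\sin n\varphi$ give the same data on $S_n$.
\item For $n\ge3$ and $0<\eta<\frac14$, the two maps $|x|\pm\eta\sin n\varphi$
are admissible. With amplitude one they give the same data on $S_n$.
\end{enumerate}
Hence (A2) cannot be dropped, and $\delta$ has to depend on the parameter maps.
\end{prop}
\begin{proof}
For $\omega\in S_n$, the reflection in the axis $\R\omega$ preserves
$\pi_\omega$ and $|x|$ and changes the sign of $\sin n\varphi$. This gives the
equality of the data. None of the maps has a critical point in $|x|>3/4$. In the
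second case the level sets in this region lie on closed analytic curves with a
rotational symmetry of order $n$. If such a curve contained an arc of a conic, it
would be an ellipse, and hence a circle about the origin. This is not the case.
\end{proof}

\begin{rem}~\\
Nonnegativity alone does not give uniqueness. If $\hat u$ has a density which is
bounded below on an open set, one can add a small multiple of
$\big(\prod_{\omega\in S}\omega^\perp\cdot\nabla_x\big)\chi$, where $\chi$ is a
bump function in this set, without changing the data.
\end{rem}

\section{Construction of the Source Elements}
\label{sec:construction}

In this section we prove Theorem \ref{th:source}. We first match a given function
to first order along a level set, up to a smooth remainder. This is done
separately near regular points, saddle points and extrema. The remainder is then
removed by polynomial approximation.

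Since $\Theta$ is compact, it suffices to treat a punctured neighbourhood of one
level, which we take to be $0$. Let $K$ be a compact neighbourhood of $\Omega$ in
the interior of $D$ near which $\theta_1<\dots<\theta_s$ are defined. The zero
sets of the $\theta_l$ in $K$ are disjoint. Let $\theta$ be the function which
equals $\theta_l$ near the $l$th of them. For small $\tau$, the zero set of
$F_\tau$ in $K$ is
\[
 \Gamma_\tau=\{x\in K:\theta(x)=\tau\},
\]
and $|F_\tau|$ is comparable to $|\theta-\tau|$ near $\Gamma_0$. Let $\mathcal Z$
be the finite set of critical points in $\Gamma_0$.

All assertions below are meant for $0<|\tau|<\delta$ and $\delta$-dense $S$, where
$\delta$ is decreased finitely many times. \emph{Constants and neighbourhoods
never depend on $\tau$, $S$ or $g$.} Whenever we need several directions from an
open set, we fix disjoint closed subarcs of it in advance and take one element of
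$S$ from each. By compactness, the estimates are uniform in this choice.

\subsection{Localization}

A local minimum in $\mathcal Z$ is called \emph{idle} if $\tau<0$, and a local
maximum is called idle if $\tau>0$. No part of $\Gamma_\tau$ is near such a point.
We write $e\approx0$ if $e$ and $\nabla e$ vanish on $\Gamma_\tau$ and all
derivatives of $e$ of order at most three vanish at the idle extrema. This
property is preserved under multiplication by smooth functions.

A function $e$, constructed from $\tau$, $S$ and $g$, is \emph{negligible} on an
open set $N$ if $e-\tilde e\approx0$ in $N$ for a smooth $\tilde e$, each of
whose derivatives is uniformly bounded on compact subsets of $N$. By partitions of
unity this is a local property. Near a regular point we can use coordinates
$(t,\theta)$ on a box. The choice
$\tilde e=e(t,\tau)+(\theta-\tau)\partial_\theta e(t,\tau)$ then shows:
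\begin{equation}
 \parbox{0.82\textwidth}{A bounded $e$ is negligible on the box if the
 restriction of $\nabla e$ to the arc $\theta=\tau$ is bounded in every $C^k$.}
 \label{eq:box}
\end{equation}

A point is \emph{good} if it has a neighbourhood $U$ and an order $R\ge4$ with the
following property. For every $g$ supported in $U$ with $\norm{g}_R\le1$ there is
a ridge sum $\phi$ with $\norm{\phi}_{S,4}\le C$ such that $g-\phi$ is negligible
on the interior of $D$. Points outside $\Gamma_0$ are good, with $\phi=0$. Thus
the points which are not good form a compact set $E\subset\Gamma_0$. Our aim is to
show that $E$ is empty.

\begin{lem}[Localization]\label{th:local}~\\
Let $N\supset E$ and $U$ be open. Suppose that for every large $r$ there is
$R\ge r$ such that every $g$ supported in $U$ with $\norm{g}_R\le1$ admits a ridge
sum $\phi$ with $\norm{\phi}_{S,r}\le C$ for which $g-\phi$ is negligible on $N$.
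Then all points of $U$ are good.
\end{lem}
\begin{proof}
Cover $K\setminus N$ by finitely many neighbourhoods $U_1,U_2,\dots$ from the
definition of good points, and let $r$ exceed their orders. Choose smooth $\chi_0$
supported in $N$ and $\chi_i$ supported in $U_i$ with sum one near $K$. Then
$\chi_0(g-\phi)$ is negligible everywhere. For $i\ge1$, the function
$\chi_i(g-\phi)$ becomes negligible after subtraction of a bounded ridge sum.
\end{proof}

\subsection{Regular Points}

Let $p(t)$ and $q(t')$ be two disjoint arcs which are transversal to all chords
between them. Moving such a chord parallel to itself defines a map $t\mapsto t'$
with derivative
\[
 \lambda(t,t')=\frac{\det(\dot p(t),\,p(t)-q(t'))}{\det(\dot q(t'),\,p(t)-q(t'))}.
\]
The next lemma is the only place where (A2) is used. It is related to the role of
conics in the rigidity of bipartite frameworks \cite{BR}.

\begin{lem}[Conic Criterion]\label{th:conic}~\\
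If neither arc lies in a conic, then $\lambda$ is not a product of a function of
$t$ and a function of $t'$.
\end{lem}
\begin{proof}
Otherwise we can reparametrize the arcs such that $\lambda=1$, that is,
\[
 \det(\dot p(t)-\dot q(t'),\,p(t)-q(t'))=0\qquad\text{for all }t,t' .
\]
Choose three non-collinear points $q_1,q_2,q_3$ on $q$. Subtracting the
corresponding identities shows that $\det(\dot p,q_i-q_1)$ is an affine function
of $p$ for $i=2,3$. Hence $\dot p=L(p)$ with an affine map $L$. The polynomial
$\det(L(x)-\dot q_1,x-q_1)$ has degree at most two and vanishes on $p$, so it is
zero. This forces $L(x)=\dot q_1+\mu(x-q_1)$ with a scalar $\mu$. Then
$\ddot p=\mu\dot p$, so $p$ is straight, a contradiction.
\end{proof}

\begin{lem}[Lines with at Most Two Points of $E$]\label{th:two}~\\
There is no line with normal in $I$ whose intersection with $E$ consists of one or
two regular points at which the line is transversal to the level curve.
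\end{lem}
\begin{proof}
Suppose that $\ell$ is such a line. Choose small disjoint boxes around the points
of $\ell\cap E$. We denote their level arcs by $p_\tau(t)$ and, if there is a
second point, by $q_\tau(t')$, so that the points are $p_0(0)$ and $q_0(0)$. There
is a neighbourhood $\mathcal L$ of $\ell$ consisting of lines which have normals in
$I$, cross each arc once and transversally, and keep a positive distance from the
part of $E$ outside the boxes. We only use ridge fields supported on lines of
$\mathcal L$. Their potentials are locally constant near that part of $E$.

We claim that there is $a>0$ such that the following holds for all large $r$.
Every vector field $v$ along $p_\tau$, supported in $|t|\le a$ with
$\norm{v}_r\le1$ and extended by zero to $q_\tau$, is the sum of a ridge field
with profiles bounded in $C^r$ and a field bounded in every $C^k$. Applying this
to $v=\nabla g$, we obtain from \eqref{eq:box} and Lemma \ref{th:local} that
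$p_0(0)$ is good, which is a contradiction.

Given two directions near the normal of $\ell$, write $v=v_1\omega_1+v_2\omega_2$
and define $f_k$ by $f_k(\pi_{\omega_k}p_\tau(t))=v_k(t)$. The ridge field with
these profiles equals $v$ on $p_\tau$. This proves the claim if there is only one
point. If there are two, let $\sigma_k:t\mapsto t'$ be the map along the lines
with normal $\omega_k$. Modulo ridge fields we can then replace
\begin{equation}
 v\ \text{ on }p_\tau\qquad\text{by}\qquad
 -\sum_{k=1,2}(v_k\circ\sigma_k^{-1})\,\omega_k\ \text{ on }q_\tau ,
 \label{eq:move}
\end{equation}
and the same is possible with the arcs exchanged.

Let $a$ be so small that all chords between $p_0$ and $q_0$ with $|t|,|t'|\le3a$
lie in the interior of $\mathcal L$. In this range $\lambda$ has constant sign. By
Lemma \ref{th:conic} there are parameters in it with
\[
 \frac{\lambda(t_1,t_1')\,\lambda(t_2,t_2')}{\lambda(t_2,t_1')\,\lambda(t_1,t_2')}>1 .
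\]
The left side is the derivative along the closed chain of chords
$t_1\to t_1'\to t_2\to t_2'\to t_1$. Starting at any $t\in[-2a,2a]$, we can go to
$t_1$ by two chords, run through this cycle many times, and go to $0$ by two
further chords. The composed map sends $t$ to $0$, and its derivative there has
modulus greater than $2$.

Now replace the direction of each chord by either of two nearby directions from
$S$, and replace the level $0$ by $\tau$. All resulting maps send a fixed
neighbourhood of $t$ into $(-a,a)$, with derivative of modulus at least $2$. Cover
$[-2a,2a]$ by finitely many such neighbourhoods, split $v$ by a partition of
unity, and apply \eqref{eq:move} along the chains. It follows that every $v$
supported in $[-2a,2a]$ equals, modulo a bounded ridge field,
\[
 \mathcal Tv=\sum_i M_i\,(\chi_iv)\circ\rho_i^{-1}\qquad\text{on }p_\tau .
\]
Here the sum is finite, the $M_i$ are bounded constant matrices, the $\chi_i$ are
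cutoff functions, $|\rho_i'|\ge2$, and $\mathcal Tv$ is supported in $[-a,a]$.
Since $\mathcal T$ does not depend on $r$, the chain rule gives
\[
 \norm{\mathcal Tv}_r\le C_02^{-r}\norm{v}_r+C_r\norm{v}_{r-1}
\]
with $C_0$ independent of $r$.

Let $\mathcal J$ be a mollification of width $\eta<a$. Then
$\norm{v-\mathcal Jv}_r\le2\norm{v}_r$ and
$\norm{v-\mathcal Jv}_{r-1}\le\eta\norm{v}_r$. For large $r$ and then small
$\eta$, the operator $\mathcal T(1-\mathcal J)$ has norm at most $1/2$ on
$C^r$-fields supported in $[-a,a]$. With
$w=(1-\mathcal T(1-\mathcal J))^{-1}v$ we get
\[
 v=(1-\mathcal T)(1-\mathcal J)w+\mathcal Jw .
\]
The first term is a ridge field on the two arcs, and the second is bounded in
every $C^k$. This proves the claim.
\end{proof}

\begin{prop}[Regular Points]\label{th:regular}~\\
We have $E\subset\mathcal Z$.
\end{prop}
\begin{proof}
Suppose that the closure $E'$ of $E\setminus\mathcal Z$ is not empty. Choose a
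distant point $y$ such that $(x-y)/|x-y|\in I$ for all $x\in K$. We also require
that at no saddle point $x\in\mathcal Z$ the vector $x-y$ is normal to a branch of
the level set. Let $x_0\in E'$ be farthest from $y$, and let $\ell_0$ be the
tangent at $x_0$ to the circle about $y$. Then $\ell_0\cap E'=\{x_0\}$, so lines
near $\ell_0$ meet $E'$ only near $x_0$.

If $x_0$ is isolated in $E'$, it is a regular point. A transversal line through
$x_0$ which is near $\ell_0$ and misses $\mathcal Z$ contradicts Lemma
\ref{th:two}.

Otherwise $x_0$ is a regular point or a saddle point, and $\theta|_{\ell_0}$
vanishes at $x_0$ to order at most two. At a saddle point this follows from the
choice of $y$. At a regular point where $\ell_0$ is tangent, the level curve has
nonzero curvature, because it has points inside or on the circle arbitrarily close
to $x_0$. By Rolle's theorem, $\theta$ has at most two zeros near $x_0$, counted
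with multiplicity, on each line near $\ell_0$. Take a point of
$E\setminus\mathcal Z$ close to $x_0$, and a line through it which is near
$\ell_0$, is transversal there, and misses $\mathcal Z$. A second zero near $x_0$
on this line is then simple too, and we contradict Lemma \ref{th:two} again.
\end{proof}

\subsection{Saddle Points}

Near a saddle point we push the error outwards along the level curves.

\begin{prop}[Saddle Points]\label{th:saddle}~\\
Every saddle point is good.
\end{prop}
\begin{proof}
Affine changes of variables preserve ridge sums. After such a change and
multiplication of $\theta$ by a constant, the saddle point is the origin and
$\theta=x_1x_2+O(|x|^3)$. We can also arrange that, for $\mu$ in an interval around
$1$, the form $\pi_\mu=x_1+\mu x_2$ belongs to a direction in $I$ and does not
vanish at the other points of $\mathcal Z$. We only use ridge fields supported on
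lines of these directions which pass near the origin. By Proposition
\ref{th:regular} and Lemma \ref{th:local}, it then suffices to make $g-\phi$
negligible on a ball $B_\varrho$ which is independent of $r$. The Taylor
polynomials of $g$ are negligible, so we may assume that $g$ vanishes at the
origin to high order.

\emph{Step 1: Matching the gradient.} Let $\sigma_\mu$ be the involution near $0$
which exchanges the two points with given values of $\pi_\mu$ and $\theta$. It is
smooth, by the implicit function theorem for the difference quotient of $\theta$
along the lines. Its linear part is $L_\mu x=(\mu x_2,x_1/\mu)$, and
\[
 |L_\mu x|^2+|L_{1/\mu}x|^2=(\mu^2+\mu^{-2})|x|^2 .
\]
Fix $\mu_*\ne1$, and then $\bar\mu\ne1$ much closer to $1$. Every $x\ne0$ is
expanded by $L_{\bar\mu}$ or by $L_{1/\bar\mu}$. Let $\chi_++\chi_-=1$ be a smooth
partition of unity, homogeneous of degree zero, subordinate to the two
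corresponding open cones. Take $\mu_1,\mu_2$ near $\bar\mu$ and $\mu_3,\mu_4$ near
$1/\bar\mu$ from $S$, and write $\pi_k$, $\sigma_k$ and $\omega_k=(1,\mu_k)$. We
decompose a field $v$ by
\[
 \chi_+v=v_1\omega_1+v_2\omega_2,\qquad \chi_-v=v_3\omega_3+v_4\omega_4 .
\]
There are $\Lambda>1$ and $\varrho>0$ such that $|\sigma_kx|\ge\Lambda|x|$ for
$|x|\le3\varrho$ in a cone $\mathcal C_k$, which is slightly larger than the
support of the corresponding $\chi_\pm$.

For fields on $B_{2\varrho}\setminus\{0\}$ and an integer $m\ge r$ consider
\[
 \norm{v}_{r,m}=\max_{|\gamma|\le r}\sup_x|x|^{|\gamma|-m}|\partial^\gamma v(x)|,
 \qquad \mathcal Tv=-\sum_{k=1}^4(v_k\circ\sigma_k)\,\omega_k .
\]
The value $\mathcal Tv(x)$ involves $v$ only at points of the same level with norm
at most $|x|/\Lambda$. Hence the norm of $\mathcal T$ is at most
$C_r\Lambda^{r-m}$, with $C_r$ independent of $m$. We fix $m$ such that this is at
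most $1/2$.

Given $v$, let $w$ be $(1-\mathcal T)^{-1}v$ multiplied by a cutoff function which
is supported in $B_{2\varrho}$ and equals one on $B_\varrho$. On the part of the
level curve $\theta=\tau$ in $\mathcal C_k\cap B_{2\varrho}$ the form $\pi_k$ is
injective, since $x$ and $\sigma_kx$ cannot both be expanded. Its lines are
uniformly transversal there, since $|\sigma_kx-x|\ge(\Lambda-1)|x|$. We define
$f_k(\pi_kx)=w_k(x)$ for such $x$, and $f_k=0$ elsewhere. Rescaling by $|x|$ gives
\begin{equation}
 |f_k^{(j)}(\pi_kx)|\le C|x|^{m-j}\norm{v}_{r,m}\qquad(j\le r).
 \label{eq:flat}
\end{equation}
The ridge field $V[v]=\sum_k(f_k\circ\pi_k)\omega_k$ equals $w-\mathcal Tw=v$ on
the level curve in $B_\varrho$.

Now take $R=m+1$ and subtract from $g$ its Taylor polynomial of degree $m$, so
that $\norm{\nabla g}_{r,m}\le C$. Let $\phi$ be a potential of $V[\nabla g]$.
Then $g-\phi$ has zero gradient on both branches of the level curve in
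$B_\varrho$.

\emph{Step 2: Matching the two constants.} Put $a=|\tau|^{1/2}$. Let $\Sigma$ be
the segment between the branches on the line $x_1=x_2$ if $\tau>0$, and on
$x_1=-x_2$ if $\tau<0$. Its length is $O(a)$, and lines of our directions through
$\Sigma$ meet the level curve in $B_{2\varrho}$ only where $|x|=O(a)$. By
\eqref{eq:flat}, the values of $g-\phi$ on the two branches differ by
$\Delta=O(a^{m+1})$. It remains to find a ridge sum $\psi$ with
$\norm{\psi}_{S,r}\le Ca^{-m-1}$ which has zero gradient on the branches and whose
values on them differ by one. Then one of the functions $g-\phi\pm\Delta\psi$ is
equivalent to a constant on $B_\varrho$.

Let $\psi_0=H(\pi_{\mu_*}/a)$, where the smooth function $H$ rises from $0$ to $1$
in a small fixed interval around zero. Its values at the endpoints of $\Sigma$ are
$0$ and $1$. If $\tau>0$, then $\nabla\psi_0$ vanishes on both branches, and we
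take $\psi=\psi_0$.

Let $\tau<0$. The line $\pi_{\mu_*}=0$ meets the level curve where
$|x|^2=(\mu_*+\mu_*^{-1}+o(1))a^2$. So on the level curve, $\nabla\psi_0$ is
supported in $(2+c)a^2\le|x|^2\le Ca^2$, where $c>0$ depends only on $\mu_*$.
Cutting $\nabla\psi_0$ off to a slightly larger annulus gives a field $v_*$ with
the same values on the curve and $\norm{v_*}_{r,m}\le Ca^{-m-1}$. Since
$\mathcal T$ moves supports outwards, $V[v_*]$ is supported on lines through points
$x$ of the level curve with $|x|^2\ge(2+c)a^2$. For small $\varrho$ these satisfy
\[
 (x_1+x_2)^2=|x|^2-2a^2+O(|x|^3)\ge c'^2|x|^2 ,
\]
where $c'>0$ depends only on $\mu_*$. Hence $|\pi_kx|\ge(c'-|\mu_k-1|)a$, whereas
$|\pi_k|\le2|\mu_k-1|a$ on $\Sigma$. If $\bar\mu$ is close enough to $1$, it
follows that $V[v_*]$ vanishes on $\Sigma$. We obtain $\psi$ by subtracting a
potential of $V[v_*]$ from $\psi_0$.
\end{proof}

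\subsection{Local Extrema}

Near an extremum the level curves tend to an ellipse after rescaling. The
expansion used in Lemma \ref{th:two} then degenerates, and by Proposition
\ref{th:failure} the limit curve is a true obstruction. Condition (A3) allows us to
solve the problem with a polynomial loss in the size of the curve.

After an affine change of variables and possibly a change of sign, we have in
complex notation
\[
 \theta(x)=|x|^2+2\operatorname{Re}(\kappa x^3+\kappa'x^2\bar x)+O(|x|^4),
\]
and (A3) says that $\kappa\ne0$. The Morse lemma provides a local diffeomorphism
$\Psi(\zeta)=\zeta+O(|\zeta|^2)$ with $\theta\circ\Psi=|\zeta|^2$. Comparing the
coefficients of $\zeta^3$ shows that
\begin{equation}
 \text{the coefficient of $\zeta^2$ in the Taylor series of $\overline\Psi$ is }-\kappa .
 \label{eq:kappa}
\end{equation}
For $\tau=\eps^2$ we parametrize the rescaled level curve by
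$X_\eps(z)=\Psi(\eps z)/\eps$, with $z$ on the unit circle $\T$. Let
$\sigma_\omega$ be the nontrivial involution of $\T$ which preserves
$\pi_\omega\circ X_\eps$. As before it is smooth, also in $\eps$ and $\omega$. At
$\eps=0$ it is $z\mapsto\omega^2/z$.

For a vector-valued distribution $h$ on $\T$ we write $h_\omega=h\cdot\omega$, and
$\sigma_{\omega*}$ denotes the push-forward. Let $\mathcal V_n$ consist of the
rotation field $ix$ and the gradients of the monomials $x_1^jx_2^k$ with
$j+k\le n$.

\begin{lem}[Estimate on Almost Circular Curves]\label{th:oval}~\\
Let $\kappa\ne0$. There are integers $j_0$ and $n_0$ with the following property.
Let $S_0$ contain one direction from each of $n_0$ fixed disjoint closed arcs in
an open half circle. For every large integer $r$ there are $n$ and $C$ such that
for all small $\eps>0$ and all $h\in H^{-r}(\T;\R^2)$
\[
 \norm{h}_{H^{-r}}\le C\eps^{-j_0-1}\sum_{\omega\in S_0}
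 \norm{h_\omega+\sigma_{\omega*}h_\omega}_{H^{-r}}
 +C\sum_{V\in\mathcal V_n}|\scalpr{h,V\circ X_\eps}| ,
\]
uniformly in the choice of $S_0$.
\end{lem}

The proof is given in Appendix \ref{sec:appendix}.

\begin{prop}[Local Extrema]\label{th:extremum}~\\
Every local extremum is good.
\end{prop}
\begin{proof}
We use Lemma \ref{th:local} with a union of small balls around $\mathcal Z$. All
directions are taken from a closed subarc whose lines through the extremum miss
the other points of $\mathcal Z$. After subtracting a Taylor polynomial, the
derivatives of $g$ of order less than $R$ vanish at the origin. If the extremum is
idle, we can take $\phi=0$.

Otherwise let $g_\eps(x)=g(\eps x)$ and $v=(\nabla g_\eps)\circ X_\eps$. For $R>r$
we have $\norm{v}_{H^r}\le C\eps^R$. By Lemma \ref{th:oval} and the Hahn--Banach
theorem,
\begin{equation}
 v=\sum_{\omega\in S_0}(w_\omega+w_\omega\circ\sigma_\omega)\,\omega
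 +\sum_{V\in\mathcal V_n}c_V\,V\circ X_\eps,
 \qquad \norm{w_\omega}_{H^r}+|c_V|\le C\eps^{R-j_0-1}.
 \label{eq:dual}
\end{equation}
Take $r=2k+1$, so that $H^r\subset C^{2k}$. By Whitney's theorem \cite{Whi}, an
even $C^{2k}$-function of $t$ is a $C^k$-function of $t^2$, with a corresponding
bound on the norms. We apply this at the two nondegenerate critical points of
$\pi_\omega\circ X_\eps$. It gives
$w_\omega+w_\omega\circ\sigma_\omega=f_\omega\circ\pi_\omega\circ X_\eps$, where
$f_\omega$ is supported in $[-2,2]$ and $\norm{f_\omega}_k\le C\eps^{R-j_0-1}$.

Thus all fields in \eqref{eq:dual} except $ix$ are gradients. Integration around
the curve shows that the coefficient of $ix$ is zero. The polynomial gradients are
ridge fields, and we cut off their profiles to $[-2,2]$ without changing them on
the curve. We obtain a ridge sum $\phi_\eps$ with $\nabla\phi_\eps=\nabla g_\eps$
on $X_\eps(\T)$.

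The ridge sum $\phi(x)=\phi_\eps(x/\eps)$ satisfies
$\norm{\phi}_{S,k}\le C\eps^{R-j_0-1-k}$, which is bounded if $R$ is large. The
level curve near the origin is connected, so $g-\phi$ is equivalent to a constant
there. It is constant near the other points of $\mathcal Z$. Since $k$ can be
arbitrarily large, Lemma \ref{th:local} applies.
\end{proof}

\subsection{Proof of the Source Condition}

We need one more estimate, which is uniform up to the critical level.

\begin{lem}[Division]\label{th:division}~\\
If $e\approx0$, then $|e|\le C\norm{e}_4F_\tau^2$ on $\Omega$.
\end{lem}
\begin{proof}
It suffices to consider $x$ near a point $x_0\in\Omega\cap\Gamma_0$. If $x_0$ is
regular, the distance from $x$ to $\Gamma_\tau$ is at most $C|\theta(x)-\tau|$,
and Taylor's formula applies. If $x_0$ is an idle extremum, then
$|e(x)|\le C\norm{e}_4|x-x_0|^4$ and $|\theta(x)-\tau|\ge c|x-x_0|^2$.

In the remaining cases let $\theta(x)\ne\tau$. There is a line through $x$ along
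which $|\theta''|\ge c$ near $x_0$ and which meets $\Gamma_\tau$ there in two
points $y_1,y_2$. At an extremum we take the line through $x_0$. At a saddle point
we take the eigendirection of the Hessian whose eigenvalue has the sign of
$\tau-\theta(x)$. The remainder formulas of Lagrange and Hermite interpolation give
\[
 |\theta(x)-\tau|\ge\tfrac c2|x-y_1||x-y_2|,\qquad
 |e(x)|\le C\norm{e}_4|x-y_1|^2|x-y_2|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:source}]
By Propositions \ref{th:regular}, \ref{th:saddle} and \ref{th:extremum}, all
points are good. A partition of unity near $K$ gives $R$ such that every
$g\in C^R(D)$ satisfies
\[
 g-\phi-\tilde e\approx0,\qquad \norm{\phi}_{S,4}+\norm{\tilde e}_{R+1}\le C\norm{g}_R .
\]
Bounded subsets of $C^{R+1}(D)$ are precompact in $C^R(D)$, where polynomials are
dense. So there is a fixed degree $n$ such that $\tilde e=P+g_1$ with $\deg P\le n$
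and $\norm{g_1}_R\le\frac12\norm{g}_R$. For small $\delta$, the polynomial $P$ is a
ridge sum with $\norm{P}_{S,4}\le C\norm{g}_R$. We repeat the construction with
$g_1$ and sum the geometric series. This gives a ridge sum $\phi_g$ with
$g-\phi_g\approx0$. By Lemma \ref{th:division},
\begin{equation}
 \norm{\phi_g}_{S,4}\le C_1\norm{g}_R,\qquad
 |g-\phi_g|\le C_1\norm{g}_RF_\tau^2\quad\text{on }\Omega .
 \label{eq:interp}
\end{equation}

Choose polynomials $P_\tau$ of a fixed degree with
$\norm{F_\tau^2-P_\tau}_R\le1/(2C_1)$. After decreasing $\delta$, which does not
affect $C_1$, they are bounded ridge sums. By \eqref{eq:interp}, the ridge sum
$\Phi=P_\tau+\phi_{F_\tau^2-P_\tau}$ satisfies
$\frac12F_\tau^2\le\Phi\le\frac32F_\tau^2$ on $\Omega$. For $\norm{g}_R\le1$ we
conclude that
\[
 g\le\phi_g+2C_1\Phi\le g+4C_1F_\tau^2\qquad\text{on }\Omega .
\]
This proves the assertion in a punctured neighbourhood of each level. Finitely
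many of these neighbourhoods cover $\Theta$ up to their centres, which form
$\Theta_0$.
\end{proof}

\section{Application to Dynamic Positron Emission Tomography}
\label{sec:pet}

Given an arterial input curve $C_A$, the kinetic dictionary of
\cite[Section 5.1]{HMB} is
\begin{equation}
 b(\tau,t)=\int_0^tC_A(t')\,e^{-\tau(t-t')}\,dt' .
 \label{eq:kinetic}
\end{equation}

\begin{prop}[Independence of the Kinetic Dictionary]~\\
If $C_A\in L^1(0,T)$ is not zero, then \eqref{eq:kinetic} is independent.
\end{prop}
\begin{proof}
If $\nu$ annihilates the dictionary, then $C_A*f=0$ on $(0,T)$ for the entire
function $f(t)=\int e^{-\tau t}\nu(d\tau)$. By Titchmarsh's convolution theorem
\cite{Tit}, $C_A$ and $f$ vanish almost everywhere on initial intervals whose
lengths add up to at least $T$. So $f$ vanishes on an interval, and hence
everywhere. All moments of $\nu$ are therefore zero.
\end{proof}

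In the perfusion model of \cite{HMB} we have $s=1$, and $\theta$ is a fixed
multiple of the perfusion. By Proposition \ref{th:generic} and Theorem
\ref{th:recovery}, the model \eqref{eq:model} recovers a generic smooth perfusion
map from finitely many angles. The amplitude may contain an arbitrary unknown
tissue fraction, including the indicator function of an unknown region. The map is
then recovered almost everywhere on the set where the amplitude is positive. The
same holds for several compartments with pointwise distinct rates.

\begin{rem}[Histogram Tomography]~\\
For $s=1$ and amplitude one, $A_\omega\hat u$ lists the distributions of $\theta$
along the lines with normal $\omega$. Let $\theta$ be admissible with
$\theta(\Omega)\subset\Theta$, and let $\theta':\Omega\to\Theta$ be any measurable
function. Testing \eqref{eq:stability} with a smooth extension of
$(\theta(x)-\tau)^2$ gives
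\[
 \norm{\theta-\theta'}_{L^2(\Omega)}\le Cd^{1/4},
\]
where $d$ is the distance between the histogram data in the directions of $S$.
\end{rem}

\section{Conclusions}

We have shown that local sparsity and nonnegativity can replace all but finitely
many projection angles in dynamic tomography. For generic smooth parameter maps
the convex model is exact, for arbitrary amplitudes and in any angular range, and
the coherence of the dictionary plays no role for uniqueness.

Three limitations remain. The compactness arguments give no explicit bound on the
number of angles, and by Proposition \ref{th:failure} any such bound has to depend
on the parameter maps. The estimate \eqref{eq:stability} concerns the tomographic
step, while the unmixing of exponentials in time stays severely ill-posed.
Finally, we have not treated parameter maps with jumps or with crossing graphs.

\appendix

\section{The Estimate on Almost Circular Curves}
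\label{sec:appendix}

Here we prove Lemma \ref{th:oval}. Expanding $\sigma_{\omega*}h_\omega$ in powers
of $\eps$ would lose a derivative at each order. We avoid this loss by expanding
quadratic expressions in $h$ instead. Their Taylor coefficients are Laurent
polynomials in $a=\omega^2$, so finitely many directions suffice to isolate the
terms of highest degree in $a$.

\medskip\noindent\emph{Step 1: Expansion of the involution.}
We have $2\omega\,\pi_\omega(x)=x+a\bar x$. Therefore $y=\sigma_\omega(z)$ is
characterized by the vanishing of the difference quotient of
$X_\eps+a\overline{X_\eps}$ between $z$ and $y$. The coefficients of $\eps^j$ in
$X_\eps$ and $\overline{X_\eps}$ are combinations of $z^l$ with $|l|\le j+1$. In
the sense of Taylor series in $\eps$, the equation for $y$ thus reads
\[
 1-\frac a{zy}+\sum_{j\ge1}\eps^jG_j=0 ,
\]
where $G_j$ is a linear combination of $\frac{y^l-z^l}{y-z}$ and
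$a\frac{y^l-z^l}{y-z}$ with $|l|\le j+1$. Substitute $y=aY/z$. Then $G_j$ is a
Laurent polynomial in $z$, $Y$ and $a$, of degree at most $j+1$ in $a$. By
\eqref{eq:kappa}, the term of degree two in $G_1$ is $-\kappa a^2Y/z$.

Consider the ring of formal series in $\eps$ whose $j$th coefficient is a Laurent
polynomial in $z,z',a$ of degree at most $2j$ in $a$. Keeping only the terms with
$\eps^ja^{2j}$ is a ring homomorphism, and we call the result the \emph{top part}.
Solving the equation recursively shows that $Y$ belongs to this ring and has
constant term one. Since $j+1<2j$ for $j\ge2$, its top part $Y_*$ satisfies
\[
 1-\frac1{Y_*}=\xi Y_*,\qquad \xi=\frac{\eps\kappa a^2}z ,
\]
and so $Y_*=1+\xi+O(\xi^2)$ is a power series in $\xi$.

The function $J=|\sigma_\omega(z)-\sigma_\omega(z')|/|z-z'|$ is smooth and positive
on $\T^2$. Since $|z-z'|^2=-(z-z')^2/(zz')$, we have
\[
 J^2=\frac1{Y(z)Y(z')}\left(\frac{zY(z')-z'Y(z)}{z-z'}\right)^2 .
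\]
Thus $J$ also belongs to the ring and has constant term one. On the diagonal it
equals $1-z\partial_z\log Y$, whose top part is
$1+\xi\partial_\xi\log Y_*=1+\xi+O(\xi^2)$.

Put $p=2r-1$. For $k\in\mathbb Z$ we expand $Y(z)^kJ^p=\sum_j\eps^jP_{j,k}$. Each
$P_{j,k}$ is a polynomial in $p$ with fixed Laurent polynomials as coefficients,
so the exponents occurring in it are bounded independently of $p$. On the diagonal,
\begin{equation}
 P_{j,k}=c_{j,k}\,\kappa^jz^{-j}a^{2j}+(\text{lower powers of }a),
 \qquad c_{j,k}=\frac{p^j}{j!}+O(p^{j-1}).
 \label{eq:top}
\end{equation}

We now fix the constants. Let $l_0\ge1$ bound the moduli of the exponents of $z$ in
$z^2P_{2,-2}$ on the diagonal, and set $j_0=l_0+1$. We shall only use the pairs
\begin{equation}
 (j,k)=(2,-2)\qquad\text{and}\qquad(j,k)=(j_0,-j_0-l),\quad|l|\le l_0 .
 \label{eq:pairs}
\end{equation}
For large $r$ the corresponding $c_{j,k}$ are nonzero. We choose $n_0$ so large
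that, for these pairs, the exponents of $a$ in \eqref{eq:laurent} below lie among
$n_0$ consecutive integers.

\medskip\noindent\emph{Step 2: A bilinear form.}
For smooth $\psi$ on $\T^2$ let
\[
 Q(f,f';\psi)=\iint_{\T^2}\psi(z,z')\,|z-z'|^p\,f(z)f'(z') .
\]
The function $|1-z|^p$ is piecewise smooth on $\T$, and its first discontinuous
derivative is that of order $p$, with a single jump. Its Fourier coefficients are
therefore $\gamma_n=(c+o(1))n^{-2r}$ with $c\ne0$. Moreover,
\[
 Q(f,f';z^kz'^{k'})=\sum_n\gamma_n\scalpr{f,z^{k+n}}\scalpr{f',z^{k'-n}} .
\]
Expanding $\psi$ in a Fourier series, we see that $Q$ extends to
$H^{-r}\times H^{-r}$, with norm at most $C\norm{\psi}_{2r+3}$. A Laurent
polynomial $\psi$ which vanishes on the diagonal is divisible by $z-z'$. Since
$\gamma_n-\gamma_{n-1}=o(n^{-2r})$, the form is compact for such $\psi$, and so it
tends to zero along weakly null sequences. Finally, a change of variables gives
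\begin{equation}
 Q(\sigma_{\omega*}f,\sigma_{\omega*}f;z^k)=Q(f,f;a^kz^{-k}Y(z)^kJ^p),
 \label{eq:change}
\end{equation}
first for smooth $f$ and then by density for $f\in H^{-r}$.

\medskip\noindent\emph{Step 3: The contradiction.}
Suppose that the lemma fails for a large $r$. Then there are sequences
$\eps\to0$, $S_0$ and $h$ with
\begin{equation}
 \norm{h}_{H^{-r}}=1,\qquad
 \norm{h_\omega+\sigma_{\omega*}h_\omega}_{H^{-r}}\le\eps^{j_0+1}\quad(\omega\in S_0),
 \label{eq:seq}
\end{equation}
and with $\scalpr{h,V\circ X_\eps}\to0$ for each $V\in\bigcup_n\mathcal V_n$.

On $\T$ these fields span all trigonometric polynomial fields. Indeed, $ix$
provides the mean of the tangential component, the gradient of a polynomial
provides the rest of it, and the gradient of a multiple of $|x|^2-1$ corrects the
normal component. Since $V\circ X_\eps\to V|_\T$ in $H^r$, the sequence $h$ tends
weakly to zero.

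Regard $h$ as complex-valued, so that $h_\omega=\frac12(\bar\omega h+\omega\bar h)$.
Then
\[
 Q(h_\omega,h_\omega;\psi)=aQ_1(\psi)+Q_0(\psi)+a^{-1}Q_{-1}(\psi)
\]
with bounded functionals $Q_\nu$ which do not depend on $\omega$. Along a
subsequence, all limits $m_\nu(l)=\lim Q_\nu(z^l)$ exist. By Step 2, the limit of
$Q_\nu(\psi)$ for a Laurent polynomial $\psi$ depends only on the restriction of
$\psi$ to the diagonal. Since $h$ is normalized and weakly null,
\begin{equation}
 m_0(0)=\lim\frac12\sum_n\gamma_n|\scalpr{h,z^n}|^2\ne0 .
 \label{eq:nonzero}
\end{equation}

For the pairs \eqref{eq:pairs}, we obtain from \eqref{eq:change}, \eqref{eq:seq}
and Taylor's formula in $\eps$ that
\begin{equation}
 \sum_{\nu=-1}^1a^\nu Q_\nu\Big(a^kz^{-k}\sum_{i=0}^j\eps^iP_{i,k}-z^k\Big)
 =O(\eps^{j+1})\qquad(\omega\in S_0).
 \label{eq:laurent}
\end{equation}
The left side is a Laurent polynomial in $a$, and the estimate holds at $n_0$
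uniformly separated values of $a$. Hence each of its coefficients is
$O(\eps^{j+1})$.

First take $j=j_0$ and $k=-j_0-l$ with $|l|\le l_0$. The exponent
$k+2j+1=j_0-l+1$ is at least two. It therefore arises only from $\nu=1$ and the
term with $a^{2j}$ in $P_{j,k}$. We divide its coefficient by $\eps^j$ and pass to
the limit. By \eqref{eq:top} this gives $c_{j,k}\kappa^jm_1(l)=0$, so that
\[
 m_1(l)=0\qquad\text{for }|l|\le l_0 .
\]

Now take $j=2$ and $k=-2$, and consider the coefficient of $a^2$. It has two
contributions. One comes from $\nu=1$ and the term with $a^3$ in $P_{2,-2}$. After
division by $\eps^2$ it tends to a combination of the $m_1(l)$ with $|l|\le l_0$,
which is zero. The other comes from $\nu=0$ and the term with $a^4$, and after
division by $\eps^2$ it tends to $c_{2,-2}\kappa^2m_0(0)$. Hence $m_0(0)=0$, which
contradicts \eqref{eq:nonzero}. This proves Lemma \ref{th:oval}. \qed

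\end{document}
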